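\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{conjecture}{Conjecture}[section]

\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cD{{\mathcal D}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\mfC{{\mathfrak C}}
\def\F{{\mathbb F}}
\def\ML{\mathsf{ML}}
\def\LP{\mathsf{LP}}
\def\law{\mathsf{law}}

\title[The Gap of LP Decoding]{The Gap of LP Decoding for Regular Codes\\ and Related Minor-Closed Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A binary linear code is geometrically perfect if linear-programming (LP)
decoding, with every dual codeword used as a parity check, always attains
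the maximum-likelihood (ML) cost. We ask when the LP cost is merely within
a constant factor of the ML cost, cost being weighted distance from the
hard decision. For every regular code, we show that the worst ratio of the
two costs is, up to absolute constants, the logarithm of the largest $r$
such that the cut code of $K_r$ is a minor. The bound does not involve the
codelength. Its proof rests on an extension property that passes through
2-sums and $\overline{3}$-sums without loss. We then consider minor-closed
families that are either closed under Seymour's sums or have only finitely
many 3-connected non-regular members. In such a family, the worst ratio at
length $n$ is bounded, of order $\log n$, or at least a power of $n$, and
the three cases are distinguished by minors. We also show that for any
binary linear code, the ratio is at most the maximum number of states at
any depth of its minimal trellis.
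\end{abstract}

\maketitle

\section{Introduction}

Linear programming became a standard tool for decoding with the work of
Feldman, Wainwright and Karger \cite{FWK}, who replaced the convex hull of
a binary linear code by a polytope assembled from its parity checks. The
tightest polytope of this kind uses the whole dual code. Kashyap
\cite{Kas} called a code \emph{geometrically perfect} when this polytope is
the convex hull, and observed that matroid theorists had already classified
such codes. By results of Seymour \cite{Sey81} and of Barahona and
Gr\"otschel \cite{BG}, they are the codes that avoid three particular
minors, one of which is the cut code of $K_5$. Kashyap went on to prove
that they cannot be asymptotically good.

This classification does not say how far wrong the linear program can go
once one of the three minors is present. An ML decoder computes the
weighted distance from the hard decision to the code, and the linear
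program computes a lower bound on that distance. We call the worst ratio of
the two the \emph{gap} of the code. The gap equals 1 exactly for
geometrically perfect codes, and it cannot increase when a minor is taken.
It is therefore natural to ask which minors must be excluded to keep the
gap bounded.

For cut codes of graphs, the answer is contained in the literature on
multicommodity flows. The gap is at most logarithmic in the length
\cite{GVY}, and it is bounded when a complete graph $K_r$ is excluded as a
minor \cite{KPR}. The optimal bound $O(\log r)$ follows from a recent
theorem of Conroy and Filtser \cite{CF}. The next class to consider is that
of regular codes, which Seymour \cite{Sey80} showed to be sums of graphic
codes, cut codes and copies of one code of length 10. His theorem has
carried many results from graphs to regular matroids; see, for example,
\cite{AF,GV,Kn}.

The difficulty is that a constant factor lost at each sum is multiplied
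along the whole decomposition tree. This loss can be real. There are codes
of length $n$, built by 2-sums from copies of the $[8,4,4]$ code, whose gap
is of order at least $n^{0.129}$. Even for graphs, combining approximate
solutions across small separators is known to be delicate \cite{LS,LP}.

Our main result is that for regular codes the loss can be avoided. The gap
of every regular code is within an absolute constant factor of $\log r$,
where $K_r$ is the largest complete graph whose cut code is a minor. To our
knowledge, no bound independent of the length was previously known for
regular codes with an excluded cut code, apart from the cut-code and
geometrically perfect cases just mentioned.

We define the gap in Section~\ref{gap_section}, and describe two standard
ways of making it large: cut codes of complete graphs, and iterated 2-sums
that we call towers. Section~\ref{ext_section} contains the main idea. We
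round a point of the polytope to a random codeword, and demand that the
rounding can be completed from any admissible distribution on one
coordinate, or on three coordinates forming a parity check. This stronger
property is preserved by sums with no change in its constant. In
Section~\ref{regular_section} we state that Seymour's building blocks all
have the property, and deduce the main theorem.

Section~\ref{family_section} goes beyond regular codes. In a minor-closed
family with finitely many 3-connected non-regular members, cut codes and
towers turn out to be the only causes of an unbounded gap. The same holds
for minor-closed families that are closed under all of Seymour's sums. In
both settings the gap is bounded, logarithmic, or at least a power of the
length. We also show there that bounded trellis complexity implies a
bounded gap. Consequences for flows in matroids, for estimating the ML
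cost, and for quantum codes are given in Section~\ref{app_section}, and
open questions in Section~\ref{conclusion}. The rounding constructions for
the building blocks are carried out in two appendices.

\section{The Gap of a Code\label{gap_section}}

Our terminology is that of \cite{Kas}. A \emph{code} is a subspace
$\cC\subset\F_2^E$, and a \emph{check} is a word of $\cC^\perp$. We
identify words with their supports, write $A-B$ for set difference, and put
$x(S)=\sum_{e\in S}x_e$. The restriction of $\cC$ to $F\subset E$ is
$\cC|_F$. A \emph{minor} is obtained by puncturing and shortening.

The \emph{graphic code} $\cC(\cG)$ is the cycle space of a graph $\cG$, and
$\cC(\cG)^\perp$ is its \emph{cut code}. The $[7,4]$ Hamming code is
$\cH_7$. A code is \emph{regular} if it has no minor equivalent to $\cH_7$
or $\cH_7^\perp$; equivalently, its generator matrices can be signed so as
to be totally unimodular.

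Let $P(\cC)$ be the convex hull of $\cC$. The polytope $Q(\cC^\perp)$
consists of all $x\in[0,1]^E$ such that
\begin{equation}
\sum_{e\in J}(1-x_e)+x(h-J)\ge1
\quad\text{for every check $h$ and every $J\subset h$ of odd size.}
\label{Q_eq}
\end{equation}
The code is \emph{geometrically perfect} if $P(\cC)=Q(\cC^\perp)$. Graphic
codes have this property \cite{BG,Sey81}.

Given log-likelihood ratios $\gamma$, let $y=\{e:\gamma_e<0\}$ be the hard
decision and let $w_e=|\gamma_e|$. On $[0,1]^E$, the functions
$\langle\gamma,x\rangle$ and $\sum_ew_e|x_e-y_e|$ differ by a constant. We
denote the minimum of the latter over $\cC$ by $\ML(y,w)$, and its minimum
over $Q(\cC^\perp)$ by $\LP(y,w)$.

\begin{definition}
The \emph{gap} $\alpha(\cC)$ is the least $\alpha\ge1$ such that
$\ML(y,w)\le\alpha\,\LP(y,w)$ for all $y\in\F_2^E$ and all $w\ge0$.
\end{definition}

Thus $\alpha(\cC)=1$ iff $\cC$ is geometrically perfect. Call a check $h$
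\emph{violated} if $|h\cap y|$ is odd. The following reformulation is in
the spirit of \cite{BG}.

\begin{lemma}
$\LP(y,w)$ is the minimum of $\langle w,\xi\rangle$ over all $\xi\ge0$ such
that $\xi(h)\ge1$ for every violated check $h$.
\label{cover_lemma}
\end{lemma}

\begin{proof}
In terms of $\xi_e=|x_e-y_e|$, the inequalities (\ref{Q_eq}) read
$\sum_{e\in I}(1-\xi_e)+\xi(h-I)\ge1$, for $I\subset h$ with
$|I|+|h\cap y|$ odd. Those with $I=\emptyset$ are the stated constraints.

Conversely, let $\xi$ be a coordinatewise minimal solution of the stated
constraints. Each $e$ with $\xi_e>0$ lies in a violated check $h_e$ with
$\xi(h_e)=1$, so $\xi\le1$. The inequality for $(h,I)$ is trivial if $\xi$
vanishes somewhere on $I$. Otherwise
$h+\sum_{e\in I}h_e=(h-I)+\sum_{e\in I}(h_e-e)$ is a violated check, and
its constraint implies the inequality.
\end{proof}

\begin{corollary}
If $\cC'$ is a minor of $\cC$, then $\alpha(\cC')\le\alpha(\cC)$.
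\label{minor_cor}
\end{corollary}

\begin{proof}
It suffices to remove one coordinate $e$. Take $y,w$ and a feasible $\xi$
for $\cC'$, and set $y_e=0$. If $e$ is punctured, set $w_e=0$ and
$\xi_e=1$. If $e$ is shortened, take $w_e$ very large and $\xi_e=0$. In
either case $\xi$ is feasible for $\cC$, and neither the ML cost nor
$\langle w,\xi\rangle$ changes.
\end{proof}

\subsection{Cut Codes}
Let $\eta(\cC)$ be the largest $r\ge2$ such that $\cC$ has a minor
equivalent to $\cC(K_r)^\perp$, with $\eta(\cC)=2$ if there is none. The
usual high-girth example gives a lower bound on the gap.

\begin{proposition}
There is a constant $a>0$ such that $\alpha(\cC)\ge a\log\eta(\cC)$ for
every code $\cC$.
\label{lower_prop}
\end{proposition}

\begin{proof}
We may assume that $r=\eta(\cC)$ is large. There is a 4-regular graph on at
most $r$ vertices with girth $g=\Omega(\log r)$ \cite{ES}. Its cut code is
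equivalent to a minor of $\cC$, and has some length $m$ and dimension less
than $m/2$. By the sphere-covering bound, some word $y$ is at distance at
least $m/10$ from it. Nonzero checks have weight at least $g$, so
$\xi\equiv1/g$ is feasible in Lemma~\ref{cover_lemma}. Taking $w\equiv1$
shows that the gap is at least $g/10$.
\end{proof}

\subsection{Towers}
A \emph{rooted code} is a pair $(\cC,e)$ with $e\in E$; its \emph{rooted
minors} are the minors that retain $e$. A \emph{width-length pair} for
$(\cC,e)$ consists of vectors $w,\xi\ge0$ on $E-e$ such that $w(c-e)\ge1$
for every codeword $c\ni e$, and $\xi(h-e)\ge1$ for every check $h\ni e$.
Its \emph{value} is $\langle w,\xi\rangle$.

Following Lehman \cite{Leh}, we say that $\cC$ is \emph{ideal at $e$} if no
such pair has value less than 1. This condition is the same for $\cC$ and
$\cC^\perp$, and it holds vacuously for codes of length 1. By Seymour's
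max-flow min-cut theorem \cite{Sey77}, a code is ideal at every coordinate
if it has no $\cH_7$ minor or has no $\cH_7^\perp$ minor.

Suppose that a code $\cB$ and a rooted code $(\cD,f)$ share only the
coordinate $f$. To \emph{attach} $\cD$ to $\cB$ is to take all words whose
two restrictions lie in $\cB$ and $\cD$, and then puncture $f$. Apart from
degenerate cases, this is the 2-sum.

\begin{definition}
An \emph{$N$-tower of height $0$} is a rooted repetition code of length 2.
An \emph{$N$-tower of height $t$} is obtained from a rooted code $(\cB,e)$
of length at most $N$, not ideal at $e$, by attaching an $N$-tower of
height $t-1$ at every coordinate other than $e$.
\end{definition}

\begin{proposition}
For each $N$ there is a $\theta\in(0,1)$ such that every $N$-tower of
height $t$ has length at most $N^t+1$ and gap at least $\theta^{-t}$.
\label{tower_prop}
\end{proposition}

\begin{proof}
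The bound on the length is clear. Choose $\theta$ so that each of the
finitely many non-ideal rooted codes of length at most $N$ has a pair of
value at most $\theta$. Let $(w,\xi)$ be such a pair for $\cB$, and let
$(w^f,\xi^f)$ be a pair of value at most $\theta^{t-1}$ for the tower
attached at $f$.

A codeword of the whole tower is formed from codewords of the parts that
agree at the shared coordinates, and the same is true of checks. Hence the
vectors $w_fw^f$ and $\xi_f\xi^f$ combine into a pair of value at most
$\theta^t$. Extend this pair by $w_e=1$ and $\xi_e=0$, and let $y=\{e\}$.
Then $\ML\ge1$, while $\LP\le\theta^t$ by Lemma~\ref{cover_lemma}.
\end{proof}

\begin{example}
The $[8,4,4]$ code is self-dual, so $w\equiv\xi\equiv1/3$ is a width-length
pair of value $7/9$. The towers built from it have length $n=7^t+1$ and gap
at least $(9/7)^t=\Omega(n^{0.129})$. The computation is the familiar one
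for the concatenated Steane quantum code.
\label{hamming_example}
\end{example}

\section{Extendable Codes\label{ext_section}}

Example~\ref{hamming_example} shows that a bound on the gap is not
preserved by 2-sums. We now introduce a stronger property that is.

A \emph{metric} on $\cC$ is a vector $x\in[0,1]^E$ such that
$x_e\le x(h-e)$ whenever $h$ is a check containing $e$. Every point of
$Q(\cC^\perp)$ is a metric. A metric on $\cC$ restricts to a metric on
$\cC|_F$. In the other direction, given any $x\ge0$ on $F\subset E$, put
\begin{equation}
\|v\|=\min\Big(\{1\}\cup\Big\{x(S):\ S\subset F,\
v(c)=\sum_{f\in S}c_f\text{ for all }c\in\cC\Big\}\Big)
\label{norm_eq}
\end{equation}
for each linear functional $v$ on $\cC$. This function is subadditive, so
its values on the coordinates form a metric on $\cC$. If $x$ is a metric on
$\cC|_F$, these values agree with $x$ on $F$. Thus metrics can always be
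extended.

For a random codeword $c$ we write $\bar c_e=\Pr[c_e=1]$. Throughout, let
$$\psi(t)=\frac t2-\frac14.$$

\begin{definition}
Let $x$ be a metric and $\Lambda\ge1$. A random codeword $c$ is
\emph{$\Lambda$-faithful} to $x$ if $\psi(x_e)\le\bar c_e\le\Lambda x_e$
for every coordinate $e$.
\end{definition}

\begin{lemma}
If every metric on $\cC$ has a $\Lambda$-faithful random codeword, then
$\alpha(\cC)\le4\Lambda$.
\label{round_lemma}
\end{lemma}

\begin{proof}
Adding a codeword to $y$ changes neither cost, by Lemma~\ref{cover_lemma}.
So we may assume that $\ML(y,w)=w(y)$, which means that
$w(c\cap y)\le w(c-y)$ for all $c\in\cC$. Averaging over a random codeword
faithful to $x$ gives
$\sum_{e\in y}w_e\psi(x_e)\le\Lambda\sum_{e\notin y}w_ex_e$. Since
$4\psi(t)=1-2(1-t)$, we obtain
\begin{equation}
w(y)\le4\Lambda\sum_ew_e|x_e-y_e|\quad\text{for every metric }x.
\label{round_eq}
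\end{equation}
In particular, this holds on $Q(\cC^\perp)$.
\end{proof}

A \emph{triangle} of $\cC$ is a set of three coordinates on which $\cC$
restricts to $\{000,011,101,110\}$. An \emph{interface} is a triangle, a
single coordinate, or the empty set.

\begin{definition}
A code $\cC$ is \emph{$\Lambda$-extendable} if, for every metric $x$ on
$\cC$ and every interface $R$, each distribution on $\cC|_R$ that is
$\Lambda$-faithful to $x|_R$ is the restriction of a distribution on $\cC$
that is $\Lambda$-faithful to $x$.
\label{ext_def}
\end{definition}

It is essential that the same $\Lambda$ appears twice in this definition.
Taking $R=\emptyset$, we see that a $\Lambda$-extendable code has gap at
most $4\Lambda$.

Let $\cC_1$ and $\cC_2$ be codes on $E_1$ and $E_2$. Suppose that
$T=E_1\cap E_2$ is an interface of both, and that $\cC_1|_T=\cC_2|_T$. Put
$$\cD=\{c\in\F_2^{E_1\cup E_2}:\ c|_{E_1}\in\cC_1,\ c|_{E_2}\in\cC_2\}.$$
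The direct sum, 2-sum and $\overline3$-sum of \cite[Section~4]{Kas} are all
obtained by puncturing such a code $\cD$ at $T$, with $|T|=0$, $1$ and $3$
respectively.

\begin{proposition}
A direct sum, 2-sum or $\overline3$-sum of two $\Lambda$-extendable codes
is $\Lambda$-extendable.
\label{sum_prop}
\end{proposition}

\begin{proof}
Take a metric on the sum and a faithful distribution on an interface $R$.
Extend the metric to $\cD$ by (\ref{norm_eq}). As $\cD|_{E_i}=\cC_i$, this
gives metrics on both parts.

We may assume that $R\subset E_1$. Indeed, up to symmetry, the only other
possibility is a triangle with two coordinates in $E_1$ and one, say $g$,
in $E_2-T$. A word of $\cC_2$ that vanishes on $T$ extends by zeros to a
word of $\cD$, and so vanishes at $g$. Hence $c_g$ is a nonzero linear
function of $c|_T$. Every such function is a coordinate $g'\in T$. Then
$\{g,g'\}$ is a check of $\cD$, so $x_g=x_{g'}$, and we can replace $g$ by
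$g'$.

Now extend the given distribution to a $\Lambda$-faithful one on $\cC_1$.
Its restriction to $T$ is $\Lambda$-faithful, and so extends to $\cC_2$.
Couple the two random codewords so that they agree on $T$, and puncture
$T$.
\end{proof}

\section{Regular Codes\label{regular_section}}

We use Seymour's theorem in the form given in
\cite[Sections~4 and~5]{Kas}. Here $R_{10}$ is a regular $[10,5,4]$ code
equivalent to its dual.

\begin{theorem}[\cite{Sey80}]
Every regular code can be built, by coordinate permutations, direct sums,
2-sums and $\overline3$-sums, from minors of it that are graphic codes, cut
codes, or equivalent to $R_{10}$.
\label{seymour_thm}
\end{theorem}

The next three propositions deal with the three kinds of pieces. The first
two are proved in Appendix~\ref{pieces_app}. The third, proved in
Appendix~\ref{short_app}, is stated in the generality that
Section~\ref{family_section} will need.

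\begin{proposition}
A geometrically perfect code is $\Lambda$-extendable for every
$\Lambda\ge266$.
\label{perfect_prop}
\end{proposition}

\begin{proposition}
There is a constant $A_0$ such that, for $r\ge3$, the cut code of a graph
with no $K_r$ minor is $\Lambda$-extendable for every
$\Lambda\ge A_0\log r$.
\label{cut_prop}
\end{proposition}

\begin{proposition}
For each $N$ there is a constant $\Lambda_N$ with the following property.
Let $(\cB,e)$ be a rooted code of length at most $N$, and let
$S\subset E-e$ be such that every minor of $\cB$ with coordinate set
$S\cup\{e\}$ is ideal at $e$. Let $x$ be a metric, let
$\Lambda\ge\Lambda_N$, and let $p\in[0,1]$ satisfy
$\psi(x_e)\le p\le\Lambda x_e$. Then there is an $(N!\,\Lambda)$-faithful
random codeword $c$ such that $\bar c_e=p$, and $\bar c_f\le\Lambda x_f$
for all $f\in S$.
\label{short_prop}
\end{proposition}

We can now prove the main result of the paper.

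\begin{theorem}
There are absolute constants $a,A>0$ such that every regular code $\cC$ is
$\Lambda$-extendable for all $\Lambda\ge A\log\eta(\cC)$, and satisfies
$$a\log\eta(\cC)\ \le\ \alpha(\cC)\ \le\ 4A\log\eta(\cC).$$
\label{main_thm}
\end{theorem}

\begin{proof}
Consider the pieces given by Theorem~\ref{seymour_thm}. Graphic pieces are
covered by Proposition~\ref{perfect_prop}. If a piece is the cut code of
$\cG$, then $\cG$ has no $K_{\eta(\cC)+1}$ minor, so
Proposition~\ref{cut_prop} applies.

The code $R_{10}$ has no triangles and is ideal at every coordinate. So
Proposition~\ref{short_prop}, with $S=E-e$, shows that it is
$\Lambda$-extendable for $\Lambda\ge\Lambda_{10}$; for the empty interface,
choose any $e$ and take $p=x_e$.

For a suitable $A$, all the pieces are therefore $\Lambda$-extendable, and
so is $\cC$ by Proposition~\ref{sum_prop}. The bounds on the gap follow
from Lemma~\ref{round_lemma} and Proposition~\ref{lower_prop}.
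\end{proof}

\section{Minor-Closed Families\label{family_section}}

For a family $\mfC$, let $\alpha_\mfC(n)$ be the largest gap of a member of
length at most $n$. By Theorem~\ref{main_thm}, a minor-closed family of
regular codes has bounded gap iff it omits some cut code. This already
settles the sum-closed families considered in \cite[Section~5]{Kas}.

\begin{corollary}
Let $\mfC$ be a minor-closed family that is also closed under direct sum,
2-sum, 3-sum and $\overline3$-sum.
\begin{itemize}
\item[(a)] If some code in $\mfC$ is not regular, then
$\alpha_\mfC(n)=\Omega(n^{0.129})$.
\item[(b)] Otherwise, $\alpha_\mfC(n)=\Theta(\log n)$ if $\mfC$ contains
every cut code, and $\alpha_\mfC(n)=O(1)$ if it does not.
\end{itemize}
\label{sumclosed_cor}
\end{corollary}

\begin{proof}
The $[8,4,4]$ code is a 3-sum of two copies of $\cH_7$, and dually a
$\overline3$-sum of two copies of $\cH_7^\perp$ \cite[Section~4.2]{Kas}. So
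in case (a), $\mfC$ contains the codes of Example~\ref{hamming_example}.
Part (b) follows from Theorem~\ref{main_thm}, since $\cC(K_r)^\perp$ has
length $\binom r2$ and every cut code is a minor of one of these codes.
\end{proof}

Closure under sums can be dropped if the non-regular pieces are short.
Recall that a code is \emph{2-connected} if it is not a direct sum of
shorter codes, and \emph{3-connected} if, in addition, it is not a 2-sum of
shorter codes, in both cases up to equivalence.

\begin{theorem}
Let $\mfC$ be a minor-closed family in which every 3-connected non-regular
code has length at most $N$.
\begin{itemize}
\item[(a)] If $\mfC$ contains an $N$-tower of every height $t\ge1$, then
$\alpha_\mfC(n)=\Omega(n^\epsilon)$ for some $\epsilon>0$.
\item[(b)] Otherwise, $\alpha(\cC)=\Theta(\log\eta(\cC))$ for
$\cC\in\mfC$, with constants depending only on $\mfC$. Hence
$\alpha_\mfC(n)=\Theta(\log n)$ if $\mfC$ contains every cut code, and
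$\alpha_\mfC(n)=O(1)$ if it does not.
\end{itemize}
\label{family_thm}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{tower_prop}. For (b), we prove the
following claim by induction on the length, for all $t\ge1$ and $\Lambda$
at once.

\begin{quote}
Let $\cC\in\mfC$ be 2-connected, of length at least 2, and suppose that
$(\cC,e)$ has no $N$-tower of height $t$ as a rooted minor. Let $x$ be a
metric, let $\Lambda\ge\max\{\Lambda_N,A\log\eta(\cC)\}$, and let
$p\in[0,1]$ satisfy $\psi(x_e)\le p\le\Lambda x_e$. Then there is an
$(N!)^{t-1}\Lambda$-faithful random codeword $c$ with $\bar c_e=p$.
\end{quote}

The claim implies (b) by Lemma~\ref{round_lemma} and
Proposition~\ref{lower_prop}, because direct summands can be rounded
independently and codes of length 1 are trivial.

For length 2, $\cC$ is the repetition code and there is nothing to prove.
For greater lengths we use the standard decomposition along 2-sums
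\cite[Section~8.3]{Ox}. It expresses $\cC$ as a 3-connected code
$\cB\in\mfC$ containing $e$, with a 2-connected rooted code $(\cC_f,f)$
attached at each coordinate $f\ne e$. Each $\cC_f$ has length at least 2
and is shorter than $\cC$. Extend $x$ to the coordinates of $\cB$ by
(\ref{norm_eq}).

Any two coordinates of a 2-connected code lie in a minimal codeword, and so
carry a repetition code as a minor. It follows that each $(\cC_f,f)$ is
equivalent to a rooted minor of $(\cC,e)$. In particular, it lies in $\mfC$
and has no tower of height $t$ as a rooted minor.

If $\cB$ is regular, Theorem~\ref{main_thm} extends $p$ to a
$\Lambda$-faithful random word of $\cB$. Apply the induction hypothesis to
each $\cC_f$, and couple the resulting words at the shared coordinates.

If $\cB$ is not regular, it has length at most $N$. Let $S$ be the set of
$f$ such that $(\cC_f,f)$ has an $N$-tower of height $t-1$ as a rooted
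minor. For $t=1$, this is every $f\ne e$. Each minor of $\cB$ on
$S\cup\{e\}$ is ideal at $e$, since otherwise it would combine with those
towers into a tower of height $t$ in $(\cC,e)$. So
Proposition~\ref{short_prop} applies to $\cB$. Finish as before, using the
induction hypothesis with parameters $(t,\Lambda)$ for $f\in S$, and
$(t-1,N!\,\Lambda)$ for $f\notin S$.
\end{proof}

\begin{corollary}
If $\cC$ has no $\cH_7$ minor, or has no $\cH_7^\perp$ minor, then
$\alpha(\cC)=\Theta(\log\eta(\cC))$, with absolute constants.
\end{corollary}

\begin{proof}
Each of these two families has only one 3-connected non-regular member up
to equivalence, and it has length 7 \cite{Sey80}. Their members are ideal
at every coordinate, so neither family contains a tower of height 1.
\end{proof}

In particular, the gap is bounded on the two almost-graphic families of
\cite{GT,Kas} that exclude $\cC(K_5)^\perp$ together with $\cH_7$ or with
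$\cH_7^\perp$. Neither family is geometrically perfect.

One more minor-closed family discussed in \cite{Kas} is that of codes of
bounded trellis complexity. It need not satisfy the hypotheses above, but a
direct argument is available. For cut codes, the qualitative conclusion
follows from the theorem of Lee and Sidiropoulos on bounded pathwidth
\cite{LS}.

\begin{proposition}
If, for some coordinate order, the minimal trellis of $\cC$ has at most
$2^s$ states at each depth, then $\alpha(\cC)\le2^s$.
\label{trellis_prop}
\end{proposition}

\begin{proof}
Let $\xi$ be optimal in Lemma~\ref{cover_lemma}. Add $y$ to the edge
labels, so that the paths spell the words of $y+\cC$. In section $e$, give
capacity $\xi_e$ to each of the at most $2^s$ edges labelled 1, and
infinite capacity to the others.

Consider a cut of finite capacity, and let $T$ be the set of sections that
it uses. No word of $y+\cC$ vanishes on $T$, so $T$ contains a violated
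check. The cut therefore has capacity at least $\xi(T)\ge1$. By the
max-flow min-cut theorem there is a unit flow, which defines a random word
$z\in y+\cC$ with $\bar z_e\le2^s\xi_e$. Its expected weight is at most
$2^s\,\LP(y,w)$.
\end{proof}

The dependence on $s$ has to be exponential. The tower of height $t$ in
Example~\ref{hamming_example} has a trellis with at most $16^t$ states at
each depth, which record the words of the $t$ copies of the $[8,4,4]$ code
above the current coordinate.

\section{Applications\label{app_section}}

We first restate Theorem~\ref{main_thm} for matroids. A \emph{fractional
packing} of circuits gives them nonnegative weights, with total at most
$w_e$ at each element $e$; its value is the sum of the weights. In part (b)
below, $Y$ is a set of demands and the hypothesis is the usual cut
condition.

\begin{corollary}
Let $M$ be a regular matroid on $E$ with no $M(K_r)$ minor, where $r\ge3$.
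Let $Y\subset E$ and $w\ge0$.
\begin{itemize}
\item[(a)] The circuits that meet $Y$ in an odd number of elements can all
be met by a set whose weight is $O(\log r)$ times the largest value of a
fractional packing of them.
\item[(b)] If $w(D\cap Y)\le w(D-Y)$ for every cocircuit $D$, then the
circuits that meet $Y$ exactly once have a fractional packing of value
$\Omega(w(Y)/\log r)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\cC$ be the code spanned by the cocircuits, so that $\eta(\cC)<r$. Its
words are disjoint unions of cocircuits, and its checks are disjoint unions
of circuits. Every word of $Y+\cC$ meets all the circuits in (a), so (a)
follows from Lemma~\ref{cover_lemma} and LP duality.

For (b), let $\xi$ be an optimal solution of the dual of the packing
problem. Applying (\ref{norm_eq}) to $\xi$ on $F=E-Y$ gives a metric $x$
with $x_e\le\xi_e$ off $Y$ and $1-x_e\le\xi_e$ on $Y$. Now use
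(\ref{round_eq}) with $y=Y$.
\end{proof}

Computing the ML cost is NP-hard already for cut codes with $\eta\le5$
\cite{Bar}. It can nevertheless be estimated.

\begin{corollary}
For a regular code $\cC$ and rational $w$, the cost $\ML(y,w)$ can be
estimated within a factor $O(\log\eta(\cC))$ in polynomial time.
\end{corollary}

\begin{proof}
By the ellipsoid method, $\LP(y,w)$ can be computed if we can find a
violated check of least $\xi$-weight. Let $G$ be a totally unimodular
signing of a generator matrix. The checks are the supports of the $0,\pm1$
vectors in the kernel of $G$. So we must minimize $\langle\xi,u+v\rangle$
over $u,v\in\{0,1\}^E$ with $G(u-v)=0$ and $(u+v)(y)$ odd. A totally
unimodular integer program with one parity constraint can be solved in
polynomial time \cite{AWZ}.
\end{proof}

Finally, a quantum CSS code of length $n$ is given by codes $\cC$ and
$\cD\subsetneq\cC^\perp$. Its distances $d_X$ and $d_Z$ are the least
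weights in $\cD^\perp-\cC$ and $\cC^\perp-\cD$. Take $y\in\cD^\perp-\cC$,
$w\equiv1$ and $\xi\equiv1/d_Z$ in Lemma~\ref{cover_lemma}. This gives
$d_Xd_Z\le\alpha(\cC)\,n$. Hence $d_Xd_Z=O(n\log\eta(\cC))$ whenever $\cC$
is regular, with no condition on $\cD$ or on the weights of the checks.

\section{Concluding Remarks\label{conclusion}}

The gap is a worst-case measure of cost, and our results do not bound the
error probability of LP decoding. We have made no attempt to optimize the
constants, and we have not analysed the running time of the rounding.

Theorem~\ref{family_thm} does not cover all almost-graphic families, since
$\overline3$-sums can produce infinitely many 3-connected non-regular
codes. Treating them would require a version of
Proposition~\ref{short_prop} for triangles. We do not know whether some
minor-closed family has a gap that grows at a rate outside the three found
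here.

We end with a conjecture suggested by Theorem~\ref{main_thm}. Together with
Proposition~\ref{tower_prop}, it would show that only these three rates
occur in minor-closed families that are closed under 2-sums.

\begin{conjecture}
If $\cC$ is ideal at every coordinate, then
$\alpha(\cC)=O(\log\eta(\cC))$.
\end{conjecture}

\appendix

\section{Proofs of Propositions~\ref{perfect_prop} and
\ref{cut_prop}\label{pieces_app}}

The two proofs follow a common plan. Fix a metric $x$, an interface $R$,
and a $\Lambda$-faithful distribution on $\cC|_R$. Let $o$ denote a dummy
coordinate that is identically zero, with $x_o=0$. If $R$ is a triangle,
call its coordinates $e_{12},e_{13},e_{23}$. If $R=\{f\}$, put $e_{12}=o$
and $e_{13}=e_{23}=f$. If $R=\emptyset$, let all three be $o$.

A codeword has \emph{type} $i\in\{1,2,3\}$ if it is 1 at $e_{ij}$ and
$e_{ik}$ and 0 at $e_{jk}$, where $\{i,j,k\}=\{1,2,3\}$. It has type 0 if
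it vanishes on $R$. The sum of words of two different nonzero types has the
third type. Let $\lambda_i$ be the prescribed probability of type $i$, and
write $x_{ij}=x_{e_{ij}}$ and $p_{ij}=\lambda_i+\lambda_j$. Thus
$\psi(x_{ij})\le p_{ij}\le\Lambda x_{ij}$. After relabelling, one of the
following holds.
\begin{itemize}
\item[] \emph{Case 1:} $p_{ij}\le20x_{ij}$ for all $i,j$.
\item[] \emph{Case 2:} $x_{ij}\le3/20$ for all $i,j$.
\item[] \emph{Case 3:} $p_{12}>20x_{12}$, \ $0<x_{12}<1/20$, \ and
$x_{13},x_{23}>1/10$.
\end{itemize}
Indeed, $p_{12}>20x_{12}$ forces $0<x_{12}<1/20$, and then the triangle
inequality leaves only Cases 2 and 3. In Case 1 we can afford to lose a
constant factor. In the other cases the upper bound may already be tight on
$R$, and the construction must not exceed it.

In every case the extension will be $c=a+b$. Here $a$ has type $i$ with
probability $\lambda_i$ and is otherwise zero, while $b$ is independent of
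$a$ and has type 0. If $\bar b_e\le1/2$, the identity
$\bar c_e=\bar a_e+\bar b_e(1-2\bar a_e)$ gives
\begin{equation}
\min\{1/4,\ \bar a_e+\bar b_e/2\}\ \le\ \bar c_e\ \le\ \bar a_e+\bar b_e.
\label{mix_eq}
\end{equation}

We will also specify $b$ by a finite measure $\nu$ on the words of type 0,
meaning that $b$ is the sum of a Poisson sample of intensity $\nu$. Write
$\nu_e$ for the mass of the words containing $e$. Then
$\bar c_e=\phi(\nu_e)$, where $\phi(t)=\frac12-(\frac12-\bar a_e)\exp(-2t)$.
Since $\phi$ moves monotonically towards $1/2$ and $\phi'=1-2\phi$, we get
\begin{equation}
\min\{1/4,\ \bar a_e+\nu_e/2\}\ \le\ \bar c_e\ \le\ \bar a_e+\nu_e.
\label{poisson_eq}
\end{equation}
As $\psi(x_e)\le1/4$, the term $1/4$ in these bounds causes no loss.

\subsection{Geometrically Perfect Codes}
The vector $x/2$ satisfies (\ref{Q_eq}): for $|J|=1$ because $x$ is a
metric, and for $|J|\ge3$ because $x/2\le1/2$. So $x/2\in P(\cC)$, and
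there is a measure $\mu$ on $\cC$ with $\mu_e=x_e$ for all $e$.

Let $\mu^0$ be its part on type 0, and let $\rho_i$ be the mass of type
$i$, so that $\rho_i+\rho_j=x_{ij}$. Let $z_i,z_i'$ be independent samples
from $\mu$ conditioned on type $i$. If $\rho_i=0$, they will only be used
with weight zero, and we set them to 0. For a fixed coordinate $e$, let
$q_i$ be the probability that $z_i$ contains $e$. Then
$$x_e=\mu^0_e+\rho_1q_1+\rho_2q_2+\rho_3q_3.$$

Suppose that $p_{ij}\le Lx_{ij}$ for all $i,j$. We define the \emph{basic
extension with constant $L$} as follows. If $\lambda_i\le L\rho_i$ for all
$i$, let $a=z_i$ with probability $\lambda_i$. Otherwise, say
$t=\lambda_1-L\rho_1>0$, so that $\lambda_j+t\le L\rho_j$ for $j=2,3$. Let
$a$ be $z_1$, $z_2+z_3$, $z_2$, $z_3$ with probabilities $L\rho_1$, $t$,
$\lambda_2$, $\lambda_3$. Either way, $a$ has the required types, and each
$z_i$ is used with probability at most $L\rho_i$.

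\medskip
\emph{Case 1.} Take the basic extension with $L=20$. Let $\rho_k$ be the
least of the $\rho_i$, and let
$$\nu=82\Big(\mu^0+\sum_i\rho_i\,\law(z_i+z_i')
+\rho_k\,\law(z_1+z_2+z_3)\Big).$$
Then $\bar a_e\le20x_e$ and $\nu_e\le246x_e$, which gives the upper bound.

For the lower bound, let $\epsilon_i=\min\{q_i,1-q_i\}$. The word
$z_i+z_i'$ contains $e$ with probability at least $\epsilon_i$. Round each
$q_i$ to a nearest value $\sigma_i\in\{0,1\}$. If $\sum_i\sigma_i$ is odd,
flip $\sigma_k$; in that event, $z_1+z_2+z_3$ contains $e$ with probability
$\pi\ge1-\sum_i\epsilon_i$.

Put $r=\sum_i\rho_i|q_i-\sigma_i|$. Without a flip,
$r=\sum_i\rho_i\epsilon_i$. With one,
$r\le\sum_i\rho_i\epsilon_i+\rho_k\le2\sum_i\rho_i\epsilon_i+\rho_k\pi$. So
in both cases $\nu_e\ge82\mu^0_e+41r$.

Since $\sum_i\sigma_i$ is now even, some $g\in\{o,e_{12},e_{13},e_{23}\}$
takes the value $\sigma_i$ on words of type $i$, for each $i$. We have
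$x_e\le x_g+r+\mu^0_e$ and $\Pr[a_e\ne a_g]\le20r$. Therefore
$$\bar a_e+\nu_e/2\ \ge\ \psi(x_g)-20r+20.5r+41\mu^0_e\ \ge\ \psi(x_e).$$

\medskip
\emph{Case 2.} Take the basic extension with $L=\Lambda$, and $\nu=\mu^0$.
Then $\bar a_e+\nu_e\le\Lambda x_e$. Since $\rho_1+\rho_2+\rho_3<1/2$, we
also have $\nu_e/2\ge\psi(x_e)$.

\medskip
\emph{Case 3.} Here $1/20<\rho_3\le1$. Let
$\kappa=p_{12}/x_{12}\in(20,\Lambda]$. Consider the nonnegative $2\times2$
tables $(t_{ij})$ with row sums $\kappa\rho_1,\kappa\rho_2$ and column sums
$\lambda_1,\lambda_2$. They form a segment, possibly a single point. Given
a table, let $a$ be
$$z_1,\quad z_1+z_3,\quad z_2+z_3,\quad z_2,\quad z_3$$
with probabilities $t_{11},t_{12},t_{21},t_{22},\lambda_3$. This has the
required types. Conditioned on $e\in z_3$, the probability that $e\in a$ is
$$F(q_1,q_2)=\lambda_3+t_{11}q_1+t_{12}(1-q_1)+t_{21}(1-q_2)+t_{22}q_2.$$
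We claim that the table can be chosen so that the affine function
$$\Delta(q_1,q_2)=F(q_1,q_2)-\psi(\rho_3+\rho_1q_1+\rho_2q_2)$$
is nonnegative on all of $[0,1]^2$. The choice then works for every $e$.

For every table, $F(1,0)=p_{13}$ and $F(0,1)=p_{23}$. So $\Delta(1,0)$ and
$\Delta(0,1)$ are nonnegative, and hence so is $\Delta(0,0)+\Delta(1,1)$.
At one end of the segment $t_{12}t_{21}=0$. If, say, $t_{21}=0$, then
$F(1,1)=p_{13}+\kappa\rho_2$, so $\Delta(1,1)\ge0$. At the other end
$t_{11}t_{22}=0$. If, say, $t_{11}=0$, then $F(0,0)\ge p_{13}$, so
$\Delta(0,0)\ge0$. Thus either the first end is satisfactory, or by
continuity some table has $\Delta(0,0)=0$ and therefore $\Delta(1,1)\ge0$.
This proves the claim.

Take $\nu=\mu^0+2\,\law(z_3+z_3')$. As $\Lambda\rho_3\ge5$,
$$\bar a_e+\nu_e\le\kappa(\rho_1q_1+\rho_2q_2)+5q_3+\mu^0_e\le\Lambda x_e.$$
Also $\nu_e/2\ge\mu^0_e/2+\min\{q_3,1-q_3\}$. If $q_3\le1/2$, this is at
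least $\psi(x_e)$, because $x_e\le\mu^0_e+q_3+1/20$. If $q_3>1/2$, then
$\bar a_e\ge F(q_1,q_2)-(1-q_3)$, and the claim gives
$$\bar a_e+\nu_e/2\ \ge\ \psi(\rho_3+\rho_1q_1+\rho_2q_2)+\mu^0_e/2
\ \ge\ \psi(x_e).$$
In all three cases, (\ref{poisson_eq}) shows that $c$ is
$\Lambda$-faithful. \qed

\subsection{Cut Codes}
Let $\cG$ have no $K_r$ minor. Regard $x$ as a vector of edge lengths, and
let $d$ be the shortest-path distance truncated at 1. Cycles are checks, so
$d(s,t)=x_e$ for each edge $e=st$. There are vertices $u_1,u_2,u_3$, not
necessarily distinct, such that a cut is 1 at $e_{ij}$ iff it separates
$u_i$ from $u_j$. They satisfy $d(u_i,u_j)=x_{ij}$. Call $e$ \emph{long} if
$x_e>1/2$; only long edges need a lower bound.

Conroy and Filtser \cite[Theorem~2]{CF} prove the following. For any edge
lengths on $\cG$ and any $D>0$, there is a random partition of the vertices
into parts of diameter at most $D$, in which each ball of radius
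$\epsilon D$ lies in one part with probability at least
$\exp(-O(\epsilon\log r))$. This holds for all $\epsilon$ up to an absolute
constant. We apply it with $D=1/2$, after contracting edges of length zero.
The resulting partition splits every long edge, and splits each edge $e$
with probability at most $\beta x_e$, where $\beta=O(\log r)$. We show that
any $\Lambda\ge184+\beta$ will do.

Given radii $r_i\ge0$ with $r_i+r_j\le x_{ij}$, define
$$g_i(s)=(r_i-d(s,u_i))_+,\qquad g(s)=\min_i\,(d(s,u_i)-r_i)_+.$$
For any two vertices $s,t$, with $\delta_i=|g_i(s)-g_i(t)|$, we have
\begin{equation}
\delta_1+\delta_2+\delta_3+|g(s)-g(t)|\le d(s,t).
\label{balls_eq}
\end{equation}
To see this, note that the four functions are 1-Lipschitz and that at most
one is positive at any vertex. So only two situations need checking. If
$g_i(s),g_j(t)>0$ with $i\ne j$, the left side is
$r_i+r_j-d(s,u_i)-d(t,u_j)$. If $g_i(s),g(t)>0$, it is at most
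$d(t,u_i)-d(s,u_i)$. Both quantities are at most $d(s,t)$.

We use two kinds of random cuts, both of a form common in work on metric
embeddings. All the random choices below are independent, and $\tau_i,\tau$
are uniform on $(0,1)$. If $r_i>0$, let $z_i$ be the cut around
$\{s:g_i(s)>\tau_ir_i\}$. It has type $i$, and separates $s$ from $t$ with
probability $\delta_i/r_i$.

Next, let $U$ be the union of a uniformly random set of parts of the
partition, and let $b$ be the cut around $\{s\in U:164\,g(s)>\tau\}$. It
has type 0, and $\bar b_e\le1/2$ for all $e$. For an edge $e=st$, put
$\ell=x_e-\sum_i\delta_i$ and $\Gamma=g(s)+g(t)$, computed with the radii
used for $b$. Then
\begin{equation}
\bar b_e\le(164+\beta)\,\ell.
\label{b_eq}
\end{equation}
Indeed, $e$ can be in $b$ in only two ways. Either $\tau$ lies between
$164g(s)$ and $164g(t)$, which has probability at most $164\ell$ by
(\ref{balls_eq}), or $g(s),g(t)>0$ and the partition splits $e$, in which
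case $\ell=x_e$.

If $e$ is long, then $\bar b_e=\frac12\min\{1,164\max\{g(s),g(t)\}\}$, so
$\bar b_e/2\ge\min\{1/4,20.5\,\Gamma\}$. By (\ref{mix_eq}), the lower bound
will follow once we show that
\begin{equation}
\bar a_e\ge\psi(x_e)-20.5\,\Gamma\quad\text{for every long edge }e.
\label{goal_eq}
\end{equation}
This is trivial when $\Gamma\ge1/80$.

\medskip
\emph{Case 1.} Let $a=z_i$ with probability $\lambda_i$, using the radii
$\lambda_i/20$. By (\ref{balls_eq}), $a$ separates any two vertices $s,t$
with probability at most $20\,d(s,t)$. For $b$, use the radii $0,0,0$. Then
$\bar c_e\le(184+\beta)x_e$.

Let $u_i$ and $u_j$ be nearest to $s$ and $t$ respectively, and put
$x_{ii}=p_{ii}=0$. Then $x_e\le x_{ij}+\Gamma$ and
$\bar a_e\ge p_{ij}-20\Gamma$, which gives (\ref{goal_eq}).

\medskip
\emph{Case 2.} Use the radii $\lambda_i/\Lambda$ for both $a$ and $b$, with
$a=z_i$ with probability $\lambda_i$. By (\ref{b_eq}),
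$\bar c_e\le\Lambda\sum_i\delta_i+(164+\beta)\ell\le\Lambda x_e$. Since
$x_e\le\Gamma+2/\Lambda+3/20$, every long edge has $\Gamma\ge1/80$.

\medskip
\emph{Case 3.} Assume that $\lambda_1\le\lambda_2$, and put
$\rho=x_{12}/2<1/40$. Use the radii $\rho,\rho,1/20$ for $a$, and
$\rho,\rho,0$ for $b$. Let $a$ be
$$z_3,\quad z_2+z_3,\quad z_1+z_3,\quad z_2$$
with probabilities $\lambda_3$, $\lambda_1$, $(\lambda_1+\lambda_2)/2$,
$(\lambda_2-\lambda_1)/2$. This has the required types. Each of $z_1,z_2$
is used with probability $p_{12}/2\le\Lambda\rho$. Here
$\ell=x_e-\delta_1-\delta_2$, and by (\ref{balls_eq}), $z_3$ contains $e$
with probability at most $20\ell$. Hence
$$\bar c_e\le\Lambda(\delta_1+\delta_2)+(184+\beta)\ell\le\Lambda x_e.$$

Now let $e=st$ be long, with $\Gamma<1/80$. The minima defining $g(s)$ and
$g(t)$ cannot both be attained at $u_3$, nor both in $\{u_1,u_2\}$, since
either would give $x_e\le\Gamma+4\rho<1/2$. So we may assume that
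$g(t)=d(t,u_3)$ and $g(s)=(d(s,u_i)-\rho)_+$, where $u_i$ is the nearer of
$u_1,u_2$ to $s$. The vertex $t$ lies outside the balls defining $z_1$ and
$z_2$, so $a$ separates $t$ from $u_3$ with probability at most $20\Gamma$.

Let $\theta=g_i(s)/\rho$, so that $d(s,u_i)=(1-\theta)\rho+g(s)$. The
vertex $s$ lies outside the other two balls. From the list of values of
$a$, it is separated from $u_3$ with probability
$$\theta\,p_{i3}+(1-\theta)(p_{13}+p_{12}/2).$$
We have $p_{i3}\ge\psi(x_{i3})$, and
$p_{13}+p_{12}/2\ge\psi(x_{13})+20\rho\ge\psi(x_{i3}+\rho)$. So this
probability is at least $\psi(x_{i3}+(1-\theta)\rho)\ge\psi(x_e-\Gamma)$.
Subtracting $20\Gamma$ yields (\ref{goal_eq}). \qed

\section{Proof of Proposition~\ref{short_prop}\label{short_app}}

Write $L=N!$. We begin with a routing statement.

\begin{lemma}
Let $\cB,e,S$ be as in Proposition~\ref{short_prop}, and let $\xi\ge0$
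satisfy $\xi(h-e)\ge1$ for every check $h\ni e$. Then there is a random
codeword $z$, always containing $e$, such that $\bar z_f\le\xi_f$ for
$f\in S$ and $\bar z_f\le L\xi_f$ for all other $f\ne e$.
\label{route_lemma}
\end{lemma}

\begin{proof}
The hypothesis implies that $\{e\}$ is not a check, so some codeword
contains $e$. Let $S'=E-e-S$. If the conclusion fails, a separating
hyperplane gives $w\ge0$ with $w(c-e)\ge1$ for all codewords $c\ni e$, and
$$\sum_{f\in S}w_f\xi_f+L\sum_{f\in S'}w_f\xi_f<1.$$
We may take $w$ to be a vertex of the polyhedron defined by $w\ge0$ and the
codeword inequalities. By Cramer's rule, its nonzero entries are at least
$1/L$. With $T=\{f\in S':w_f>0\}$, it follows that
$\sum_{f\in S}w_f\xi_f<1-\xi(T)$.

Shorten $\cB$ at $T$ and puncture it at $S'-T$. For this minor, $w|_S$ and
$\xi|_S/(1-\xi(T))$ form a width-length pair of value less than 1, contrary
to the assumption on $S$.
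\end{proof}

The lemma applies at every root when $S=\emptyset$. We use this to build a
measure on the words vanishing at $e$. Let $\ell\ge0$ be a vector on $E$
with $\ell_e=0$, to be chosen below. Say that $U\subset E$
\emph{represents} $f$ if $c_f=\sum_{g\in U}c_g$ for all $c\in\cB$. Since
$x$ is a metric, this implies that $x_f\le x(U)$. Let $r_f$ be the least
value of $\ell(U)$ over such sets.

When $r_f>0$, Lemma~\ref{route_lemma} with root $f$ gives a random codeword
$z^f\ni f$ whose marginals are at most $L\ell/r_f$. In particular, it
vanishes at $e$. Put $m=2NL$ and $M=2m+1$, and let
$\nu=M\sum_fr_f\,\law(z^f)$. Then
$$Mr_f\le\nu_f\le MNL\,\ell_f\quad\text{for all }f.$$
We take $\Lambda_N=m+MNL$.

If $x_e=0$, then $p=0$ and we put $a=0$. Otherwise, let $z$ be given by
Lemma~\ref{route_lemma} for $\xi=x/x_e$, and let $a=z$ with probability $p$
and $a=0$ otherwise. Define $c=a+b$ from $\nu$ as in
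Appendix~\ref{pieces_app}, so that $\bar c_e=p$ and (\ref{poisson_eq})
holds.

Suppose first that $p\le2Nx_e$, so that $\bar a_f\le mx_f$ for all $f$.
Take $\ell=x$ off $e$. Then $\bar c_f\le\Lambda_Nx_f$. Let $U$ attain
$r_f$. If $e\notin U$, then $x_f\le r_f$, so $\nu_f/2\ge\psi(x_f)$. If
$e\in U$, then $x_f\le x_e+r_f$ and $\bar a_f\ge p-mr_f$, so
$$\bar a_f+\nu_f/2\ge\psi(x_e)+r_f/2\ge\psi(x_f).$$

Suppose finally that $p>2Nx_e$, so that $0<x_e<1/(2N)$. Take
$\ell_f=(x_f-x_e\bar z_f)_+$. Then $\ell(U)\ge x(U)-Nx_e$ for every $U$.
Hence $r_f\ge x_f-1/2$, and $\nu_f/2\ge\psi(x_f)$. On the other hand,
$$\bar c_f\le\Lambda x_e\bar z_f+\Lambda\ell_f
=\Lambda\max\{x_f,\ x_e\bar z_f\}.$$
This equals $\Lambda x_f$ for $f\in S$, and is at most $L\Lambda x_f$ for
every $f$. \qed

\end{document}
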